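# ε-APPROXIMATIONS OF POLYNOMIALLY SOLVABLE PESSIMISTIC BILEVEL PROBLEMS CAN BE ∃ℝ-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiesemann, Tsoukalas, Kleniati, and Rustem solve pessimistic bilevel problems through an ε-approximation, in which the leader guards against all ε-optimal responses. We determine the computational price of this step for problems with affine upper-level data, a polytope of leader decisions, and a follower who minimizes a bilinear function over a fixed simplex with $m$ vertices. The exact problem is solvable in polynomial time. Its ε-approximation is complete for the existential theory of the reals, and it is NP-hard already for $m=3$ and one bilevel constraint. We give a polynomial-time algorithm that matches the optimal value of the ε-approximation while guarding against all $\epsilon/(8m)$-optimal responses. Under the exponential time hypothesis, the factor $8m$ cannot be reduced to $O(m/(\log m)^C)$, where $C$ is an absolute constant.

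**Key words.** pessimistic bilevel problem, near-optimal robustness, existential theory of the reals, hardness of approximation

**AMS subject classifications.** 90C26, 90C60, 68Q17, 91A65

## 1. Introduction

We consider the family of problems

$$
(\mathcal{IPB}(\epsilon))\qquad
\begin{array}{ll}
\underset{x}{\text{minimize}} & f(x)\\
\text{subject to} & g_i(x,y)\le 0\qquad \forall y\in\mathcal Y_\epsilon(x),\ i=1,\dots,p\\
& x\in X,
\end{array}
$$

where $X\subseteq\mathbb R^n$, $Y\subseteq\mathbb R^m$, $\mathcal Y_0(x)=\arg\min\{h(x,y):y\in Y\}$, and

$$
\mathcal Y_\epsilon(x)=\Big\{y\in Y: h(x,y)<\min_{z\in Y}h(x,z)+\epsilon\Big\}\qquad\text{for }\epsilon>0.
$$

For $\epsilon=0$, this is the *independent pessimistic bilevel problem* of Wiesemann, Tsoukalas, Kleniati, and Rustem [22], which we call the exact problem. For $\epsilon>0$, it is their *ε-approximation*. The leader chooses $x$, and her constraints must hold whenever the follower comes within $\epsilon$ of his optimum.

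The exact problem need not attain its infimum. It is shown in [22] that the ε-approximation has a closed feasible region and converges under a Slater-type condition, and the algorithm of that paper is designed for the ε-approximation. The approximation is also proposed there as a model of a boundedly rational follower. The complexity results of [22], however, concern only the exact problem. We ask whether the ε-approximation can be solved efficiently at least when the exact problem can. The following example shows the source of the difficulty.

*Example* 1.1. Let $X=Y=[0,1]$, $f(x)=x$, $g_1(x,y)=y-x$, and $h(x,y)=xy$. The exact problem has the feasible region $(0,1]$. For $\epsilon\in(0,1]$ and $x>0$, the supremum of $\mathcal Y_\epsilon(x)$ is $\min\{1,\epsilon/x\}$, so the ε-approximation has the feasible region $[\sqrt\epsilon,1]$. An exact follower only compares costs, whereas the worst response of an ε-optimal follower depends on their quotients.

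Regularization by approximate responses predates [22]; see, e.g., Loridan and Morgan [12]. Two lines of work are closest to ours. Besançon, Anjos, and Brotcorne study such models under the name of near-optimal robustness. They derive mixed-integer linear reformulations in the linear case [3], and they give general conditions under which a problem and its near-optimal robust version lie in the same level of the polynomial hierarchy [2]. Gan, Han, Wu, and Xu [8] consider matrix games in which the follower may choose any ε-optimal *pure* action. They show that the leader's problem is NP-hard, although optimal commitments against an exact follower can be found by linear programming [5, 21]. With pure actions, the problem remains in NP, and it is polynomial for a fixed number of follower actions, since one can enumerate the sets of ε-optimal actions. We will see that both properties are lost on a convex set $Y$, unless $\exists\mathbb R=\mathrm{NP}$ and $\mathrm P=\mathrm{NP}$, respectively.

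Here, $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [17]. Universality theorems, which state that a model can reproduce arbitrary algebraic or semialgebraic objects, are known for Nash equilibria [6] and for bilevel problems with polynomial data [4]. In our setting, the closure of the exact feasible region is a union of at most $m$ polytopes, and the nonlinearity is created by the approximation.

All our results concern the case where $X$ is a polytope, $f$ and $g_i$ are affine, $Y$ is a simplex with $m$ vertices, and $h$ is bilinear. Our contributions are the following.

1. We show that the exact problem is solvable in polynomial time, whereas the ε-approximation is $\exists\mathbb R$-complete. The hard instances do not depend on $\epsilon\in(0,1]$, and they satisfy the convergence condition of [22]. Their optimal solutions reproduce any nonempty subset of a cube that is defined by finitely many weak polynomial inequalities with rational coefficients.
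2. We classify the ε-approximation in fixed dimensions. It is polynomial if $n$ is fixed or $m\le2$, it is in NP if $m$ or $p$ is fixed, and it is NP-hard for $m=3$ and $p=1$.
3. We determine, up to a polylogarithmic factor, how much the tolerance must shrink for tractability to return. A factor $8m$ suffices. Under the exponential time hypothesis (ETH), a factor $O(m/(\log m)^C)$ does not.

Section 2 treats the exact problem, section 3 the ε-approximation, and section 4 the relaxed tolerances. Section 5 concludes.

## 2. Problem analysis

Throughout the paper, an *instance* satisfies the following assumptions.

**(B1)** The set $X$ is a bounded polyhedron given by rational inequalities. The functions $f$ and $g_i(x,y)=a_i(x)+\sum_jB_{ij}y_j$ are affine with rational coefficients.

**(B2)** The set $Y$ is the simplex with vertices $e_1,\dots,e_m$, and $h(x,y)=\sum_jc_j(x)y_j$ for rational affine functions $c_j$.

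Any polytope $Y$ given by $m$ vertices reduces to (B2) if we write its points as convex combinations. This covers all polytopes of fixed dimension. For general polytopes given by inequalities, bilinear followers are known to lead to NP-hard exact problems, for example in pricing [18].

We call $j\in[m]=\{1,\dots,m\}$ an *action*, $c_j(x)$ its *cost*, and

$$r_j(x)=c_j(x)-\min_l c_l(x)$$

its *regret*. We set $g_{ij}(x)=g_i(x,e_j)$, so that $g_i(x,y)=\sum_jy_jg_{ij}(x)$ on $Y$. The polytopes $X^k=\{x\in X:r_k(x)=0\}$ cover $X$, and on $X^k$ each regret $r_j=c_j-c_k$ is affine and nonnegative.

We denote the feasible region of $\mathcal{IPB}(\epsilon)$ by $X_\epsilon$ and the infimum of $f$ over $X_\epsilon$ by $\operatorname{val}(\epsilon)$. The function $\operatorname{val}$ is nondecreasing, and $X_\epsilon$ is compact for $\epsilon>0$ [22, Proposition 3.1]. A *Slater point* is a point $x\in X$ at which all $g_i(x,\cdot)$ are negative on $\mathcal Y_0(x)$.

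We first describe a single bilevel constraint. The dual description is the standard one from robust optimization; cf. [3].

**Lemma 2.1.** *For $\epsilon>0$, $x\in X$, and $i\in[p]$, the following statements are equivalent.*

1. *$g_i(x,y)\le0$ for all $y\in\mathcal Y_\epsilon(x)$.*
2. *There is $\lambda_i\ge0$ such that $g_{ij}(x)\le\lambda_i(r_j(x)-\epsilon)$ for all $j\in[m]$.*
3. *$g_{ij}(x)\le0$ whenever $r_j(x)\le\epsilon$, and*
$$(r_j(x)-\epsilon)\,g_{il}(x)+(\epsilon-r_l(x))\,g_{ij}(x)\le0\quad\text{whenever } r_l(x)<\epsilon<r_j(x).$$

*Proof.* Some action has regret zero, so the closure of $\mathcal Y_\epsilon(x)$ is the nonempty polytope $\{y\in Y:r(x)^\top y\le\epsilon\}$. Statement 1 says that the maximum of $g_i(x,\cdot)$ over this polytope is nonpositive. By linear programming duality, this maximum equals
$$\min_{\lambda\ge0}\ \max_j\ \{g_{ij}(x)-\lambda(r_j(x)-\epsilon)\},$$
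and the minimum is attained. This gives the equivalence with statement 2. The vertices of the polytope are the points $e_j$ with $r_j(x)\le\epsilon$ and the points of regret $\epsilon$ on the edges $[e_l,e_j]$ with $r_l(x)<\epsilon<r_j(x)$. This gives the equivalence with statement 3. □

The next theorem combines the enumeration of best responses [5, 21] with the propagation method for Horn disjunctions of linear constraints [11].

**Theorem 2.2 (exact problem).** *Under (B1) and (B2), the closure of $X_0$ is a union of at most $m$ polytopes that can be computed in polynomial time. In polynomial time, one can also compute $\operatorname{val}(0)$, decide whether it is attained, and find an optimal solution if it is.*

*Proof.* Fix $k\in[m]$, and for $F\subseteq[m]$ let
$$P(F)=\{x\in X^k: g_{il}(x)\le0\ \ \forall i\in[p],\ l\in F\}.$$
Start with $F=\{k\}$. As long as $P(F)$ is nonempty and $r_l$ vanishes on all of $P(F)$ for some $l\notin F$, add $l$ to $F$. This requires $O(m^2)$ linear programs. The inclusion $X_0\cap X^k\subseteq P(F)$ holds initially. It is preserved because each added action is an optimal response at every point of $P(F)$.

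Suppose that the final polytope $P(F)$ is nonempty. For each $j\notin F$, choose a point of $P(F)$ with $r_j>0$, and let $\bar x$ be the average of these points. If $F=[m]$, let $\bar x$ be any point of $P(F)$. For $x\in P(F)$ and $\theta\in(0,1]$, the point $(1-\theta)x+\theta\bar x$ lies in $P(F)$, and all its optimal actions belong to $F$. It is therefore feasible. Hence $P(F)$ is the closure of $X_0\cap X^k$, and $\bar x\in X_0$.

Minimizing $f$ over the $m$ final polytopes yields $\operatorname{val}(0)$. To decide attainment and find a solution, add the inequality $f(x)\le\operatorname{val}(0)$ to $X$ and repeat the procedure. □

## 3. Complexity of the ε-approximation

The *decision problem* for $\mathcal{IPB}(\epsilon)$ asks whether $\operatorname{val}(\epsilon)\le\tau$, given an instance and rational numbers $\epsilon>0$ and $\tau$. Since the inequality $f(x)\le\tau$ can be added to $X$, this amounts to deciding whether $X_\epsilon$ is nonempty.

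### 3.1. Universality

We first show that two actions and one affine constraint express a bilinear inequality. The construction is unaffected by other actions, so that many copies can share one simplex.

**Lemma 3.1.** *Let $\epsilon>0$, and let $x\in X$ satisfy $\min_jc_j(x)=0$. Let $t\ge\epsilon$ and*
$$0\le u\le1,\qquad 0\le w\le v,\qquad t/2\le v\le t.\tag{3.1}$$
*Assume that two actions $j^-$ and $j^+$ have the costs $t-w$ and $t+v-w$ at $x$. Then*
$$y_{j^+}-2\sum_{j\notin\{j^-,j^+\}}y_j\le u\qquad\forall y\in\mathcal Y_\epsilon(x)\tag{3.2}$$
*holds if and only if $w-uv\le t-\epsilon$.*

*Proof.* Regrets and costs coincide at $x$. By Lemma 2.1, (3.2) holds if and only if some $\lambda\ge0$ satisfies
$$
\begin{aligned}
-u&\le\lambda(t-w-\epsilon),\\
1-u&\le\lambda(t+v-w-\epsilon),\\
-2-u&\le\lambda(c_j(x)-\epsilon)\qquad\forall j\notin\{j^-,j^+\}.
\end{aligned}
$$
Suppose that such a $\lambda$ exists. Adding the first two inequalities with the weights $1-u$ and $u$ gives
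$$0\le\lambda(t-\epsilon-w+uv).$$
If $\lambda>0$, the claim follows. If $\lambda=0$, the second inequality forces $u=1$, and then $w-uv\le0\le t-\epsilon$.

Conversely, let $w-uv\le t-\epsilon$ and choose $\lambda=1/v$. Each of the first two inequalities is then equivalent to $w-uv\le t-\epsilon$. The remaining ones hold because $\lambda(c_j(x)-\epsilon)\ge-\epsilon/v\ge-2$. □

The left-hand side of (3.2) can only be bounded from above. The opposite bilinear inequality is nevertheless available. If $(u,v,w)$ satisfies (3.1), then so does its *mirror image* $(1-u,\,v,\,v-w)$, for which the lemma yields $uv-w\le t-\epsilon$.

**Theorem 3.2 (universality).** *Let $S=\{\xi\in[0,1]^d:\pi_1(\xi)\ge0,\dots,\pi_L(\xi)\ge0\}$, where the $\pi_l$ are rational polynomials given as lists of monomials with exponents in unary. In polynomial time, one can construct an instance satisfying (B1) and (B2) with the following properties.*

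1. *We have $\operatorname{val}(0)=0$, and some minimizer of $f$ over the closure of $X_0$ is a limit of Slater points.*
2. *For every $\epsilon\in(0,1]$, we have $\epsilon\le\operatorname{val}(\epsilon)\le2\epsilon$. Moreover, $\operatorname{val}(\epsilon)=\epsilon$ if and only if $S\ne\emptyset$.*
3. *If $S\neq\emptyset$, then for every $\epsilon\in(0,1]$ the projection onto the first $d$ coordinates maps the set of optimal solutions of $\mathcal{IPB}(\epsilon)$ homeomorphically onto $S$.*

*Proof.* We linearize the description of $S$, construct the instance, and then compute its feasible regions.

*Step 1.* Choose a set $\mathcal M$ of nonconstant monomials that contains $\xi_1,\dots,\xi_d$ and all nonconstant monomials of the $\pi_l$, and in which every member $\gamma$ of degree at least two has a designated factorization $\gamma=\alpha\beta$ with $\alpha,\beta\in\mathcal M$. Removing one variable at a time produces such a set of polynomial size. Replace each monomial $\gamma$ with a variable $u_\gamma$. The inequalities $\pi_l\ge0$ then define a polytope $Q\subseteq[0,1]^{\mathcal M}$. Let
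$$V=\{u\in Q:u_\gamma=u_\alpha u_\beta\text{ for all designated factorizations}\}.$$
By induction on the degree, $V=\{(\gamma(\xi))_{\gamma\in\mathcal M}:\xi\in S\}$. Thus $V$ projects homeomorphically onto $S$.

We may assume that $Q\ne\emptyset$. Otherwise $S$ is empty, and we replace its description with the inequality $\xi_1^2-\xi_1\ge1/2$, for which $S$ is empty and $Q$ is not.

*Step 2.* The leader chooses $x=(u,s,t)\in\mathbb R^{\mathcal M}\times\mathbb R^{\mathcal M}\times\mathbb R$ and minimizes $t$. The polytope $X$ is given by
$$u\in Q,\qquad 0\le s_\alpha\le t\le2\quad(\alpha\in\mathcal M),\qquad s_\beta+s_\gamma\le t+s_\alpha\quad(\gamma=\alpha\beta\text{ designated}).$$
Let $\mathcal T$ consist of the following triples of affine functions of $x$:
$$
(u_\alpha,\ t,\ s_\alpha)\quad(\alpha\in\mathcal M),\qquad
\Big(u_\beta,\ \frac{t+s_\alpha}2,\ \frac{s_\beta+s_\gamma}2\Big)\quad(\gamma=\alpha\beta\text{ designated}).
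$$
Each triple satisfies (3.1) on $X$.

The follower has a null action of cost $0$ and an action $j^*$ of cost $2t$, and we impose the bilevel constraint $y_{j^*}\le1/2$. For each triple in $\mathcal T$, and separately for its mirror image, we add two new actions with the costs from Lemma 3.1 and the bilevel constraint (3.2). All costs are affine in $x$ and nonnegative on $X$. All constraints are affine in $(x,y)$, and the data do not involve $\epsilon$.

*Step 3.* Let $\epsilon\in(0,1]$. The supremum of $y_{j^*}$ over $\mathcal Y_\epsilon(x)$ is $\min\{1,\epsilon/(2t)\}$, read as $1$ for $t=0$. The constraint on $y_{j^*}$ is therefore equivalent to $t\ge\epsilon$. Applying Lemma 3.1 to each triple and its mirror image, we obtain
$$X_\epsilon=\{x\in X:\ |\hat w(x)-\hat u(x)\hat v(x)|\le t-\epsilon\quad\forall(\hat u,\hat v,\hat w)\in\mathcal T\}.\tag{3.3}$$
In particular, $\operatorname{val}(\epsilon)\ge\epsilon$.

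Fix $u\in Q$, and for $t\in(0,2]$ let $x(t)\in X$ be the point with $s_\alpha=t/2$ for all $\alpha$. At this point, every triple satisfies $\hat w=t/2$ and $0\le\hat u\hat v\le t$. By (3.3), we have $x(2\epsilon)\in X_\epsilon$. Hence $\operatorname{val}(\epsilon)\le2\epsilon$, and consequently $\operatorname{val}(0)=0$. At $x(t)$, all actions except the null action cost at least $t/2$, and the null action satisfies every bilevel constraint strictly. Thus $x(t)$ is a Slater point, and letting $t\to0$ proves property 1.

It remains to identify the points of $X_\epsilon$ with $t=\epsilon$. For these points, the triples of the first kind in (3.3) require $s=\epsilon u$. Those of the second kind then require
$$u_\beta+u_\gamma=u_\beta(1+u_\alpha),$$
that is, $u_\gamma=u_\alpha u_\beta$. Conversely, if $u\in V$, then $(u,\epsilon u,\epsilon)$ satisfies these equations, and it lies in $X$ because $u_\beta(1+u_\alpha)\le1+u_\alpha$. The points in question are therefore exactly $(u,\epsilon u,\epsilon)$ with $u\in V$. Since $X_\epsilon$ is compact, properties 2 and 3 follow. □

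Property 1 is the convergence condition of [22] in the form given in Remark 3.6 of that paper. The difficulty in the next theorem thus arises on instances whose ε-approximations converge, and even do so at a linear rate.

**Theorem 3.3 (completeness).** *Under (B1) and (B2), the decision problem for $\mathcal{IPB}(\epsilon)$ is $\exists\mathbb R$-complete. This remains true for every fixed rational $\epsilon\in(0,1]$, with all coefficients taken from a fixed finite set.*

*Proof.* By Lemma 2.1, $X_\epsilon$ is nonempty if and only if, for some $k\in[m]$, there are $x\in X^k$ and $\lambda\in\mathbb R^p_+$ with
$$g_{ij}(x)\le\lambda_i\,(c_j(x)-c_k(x)-\epsilon)\qquad\forall i\in[p],\ j\in[m].\tag{3.4}$$
This is an existential sentence of polynomial length.

For hardness, we use that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\zeta_a=1$, $\zeta_a+\zeta_b=\zeta_c$, and $\zeta_a\zeta_b=1$ has a solution in $[1/2,2]^d$ [1]. Substitute $\zeta_a=(1+3\xi_a)/2$, write each equation as two inequalities, and apply Theorem 3.2. The system is solvable if and only if $\operatorname{val}(\epsilon)\le\epsilon$. The coefficients of the resulting instances come from a fixed finite set. □

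*Remark* 3.4. The membership results of [2] rest on the verification of a given leader decision. Here, too, a rational decision can be verified by linear programming. The obstacle is that a short decision need not exist.

The following consequences require no complexity assumption.

**Corollary 3.5.** *Under (B1) and (B2), the following statements hold.*

1. *For every real algebraic number $\zeta\in[0,1]$, there is an instance such that, for all $\epsilon\in(0,1]$, problem $\mathcal{IPB}(\epsilon)$ has a unique optimal solution, and its first coordinate is $\zeta$.*
2. *There is an instance such that, for all $\epsilon\in(0,1]$, the set $X_\epsilon$ is not a countable union of convex sets. In particular, it is not a projection of the feasible region of any mixed-integer convex program.*

*Proof.* For the first statement, describe $S=\{\zeta\}$ by the minimal polynomial of $\zeta$ and an isolating rational interval. For the second, let $S\subseteq[0,1]^2$ be a circle with rational center and radius. If $X_\epsilon$ were a countable union of convex sets, then so would be its intersection with the hyperplane $t=\epsilon$, and hence the projection $S$ of this intersection. But a convex subset of a circle has at most one point. □

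### 3.2. Fixed dimensions

**Theorem 3.6 (fixed dimensions).** *Under (B1) and (B2), the decision problem for $\mathcal{IPB}(\epsilon)$ has the following complexity.*

1. *It is solvable in polynomial time if $n$ is fixed or if $m\le2$.*
2. *It belongs to NP if $m$ is fixed or if $p$ is fixed.*
3. *It is NP-hard for $m=3$ and $p=1$, for every fixed rational $\epsilon>0$.*

*Proof.* We use that existential sentences over the reals with a fixed number of variables can be decided in time polynomial in their length and degree [16].

1\. If $n$ is fixed, we apply this result to statement 3 of Lemma 2.1 on each polytope $X^k$. For $m=1$, the problem is a linear program.

For $m=2$, it suffices by symmetry to consider $X^1$. A point $x\in X^1$ lies in $X_\epsilon$ if and only if there is $\theta\in[0,1]$ such that all $g_i(x,\cdot)$ are nonpositive at $e_1$ and at $(1-\theta,\theta)$, and either $\theta=1$ or $\theta r_2(x)\ge\epsilon$. The conditions on the $g_i$ are linear in $(x,\theta)$, so the first alternative is a linear program. The second is decided by maximizing a product of two nonnegative affine functions over a polytope. Linear programming shows whether both factors can be positive. If they can, the problem is a two-player Nash bargaining problem with linear constraints, which has a rational solution that can be computed in polynomial time [20].

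2\. If $p$ is fixed, we guess $k$ and regard $\omega=\lambda$ as a parameter in (3.4). If $m$ is fixed, we guess $k$ and the signs of the numbers $r_j(x)-\epsilon$. We then introduce a parameter $\omega\in\mathbb R^m$ with the equations $c_j(x)-c_k(x)=\omega_j$, and we write $\omega_j$ for $r_j(x)$ in statement 3 of Lemma 2.1.

In both cases, we must decide whether a system $H(\omega)x\le\eta(\omega)$ is solvable for some $\omega\in\Omega$. Here, $H$ and $\eta$ are affine in $\omega$, and $\Omega$ is given by weak and strict linear inequalities in a fixed number of variables. The system includes the inequalities of $X^k$, so its solution set has a vertex whenever it is nonempty.

We guess the set $I$ of $n$ rows that defines such a vertex. With $\Delta(\omega)=\det H_I(\omega)$, it remains to decide whether some $\omega\in\Omega$ satisfies
$$\Delta(\omega)\ne0,\qquad\Delta(\omega)\,H(\omega)\operatorname{adj}(H_I(\omega))\,\eta_I(\omega)\le\Delta(\omega)^2\,\eta(\omega).$$
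These polynomials have degree $O(n)$ in a fixed number of variables, and they can be computed in polynomial time by interpolation. The guess can thus be verified in polynomial time.

3\. We reduce from the problem of deciding whether a rational polytope $Z\subseteq[0,1]^N$ contains a binary point. We encode integrality by one concave inequality, following Pardalos and Vavasis [15] and Matsui [14]. The leader chooses $z\in Z$ and numbers $z_{ab}\in[0,1]$ with $z_{ab}\ge z_a+z_b-1$ for $a<b$. Define
$$u=\sum_{a=1}^N4^{-a}z_a,\qquad q=\sum_{a=1}^N16^{-a}z_a+2\sum_{a<b}4^{-a-b}z_{ab},$$
so that $u\in[0,1/3]$ and $q\in[0,1/9]$. Distinguishing the cases $z_b\le1-z_a$ and $z_b>1-z_a$, we find
$$z_az_b-z_{ab}\le\min\{z_az_b,\,(1-z_a)(1-z_b)\}\le z_a(1-z_a).$$
Since $\sum_{b>a}4^{-b}\le4^{-a}/3$, it follows that
$$q-u^2\ge\frac13\sum_a16^{-a}z_a(1-z_a).$$
Thus $q\le u^2$ forces $z$ to be binary. Conversely, a binary $z$ with $z_{ab}=z_az_b$ gives $q=u^2$.

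Now apply Lemma 3.1 with $t=\epsilon$, $v=\epsilon(1+u)/2$, and $w=\epsilon(u+q)/2$, using a null action and the two actions $j^-$ and $j^+$. The single constraint (3.2) is equivalent to $w\le uv$, that is, to $q\le u^2$. Hence $X_\epsilon\neq\emptyset$ if and only if $Z$ contains a binary point. □

## 4. Relaxed tolerances

In applications, the tolerance is rarely known exactly. A leader might therefore accept a decision that costs at most $\operatorname{val}(\epsilon)$ but only guards against $\epsilon/\rho$-optimal responses, for some $\rho\ge1$. We now determine how large $\rho$ has to be for such a decision to be computable in polynomial time.

### 4.1. Solution procedure

Let $R$ be the largest regret over $X$, which can be found by linear programming. Let $K$ be the least nonnegative integer with $2^K\ge1+R/\epsilon$, and define the convex piecewise affine function
$$\psi(r)=\max_{a=0,\dots,K}\ 2^{-a}\Big(1-\frac{1+r/\epsilon}{2^{a+1}}\Big).$$
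With $T=1+r/\epsilon$, the $a$th piece equals $[1-(1-T/2^a)^2]/(2T)$. For $r\in[0,R]$, some $a$ satisfies $T/2^a\in[1/2,1]$. Therefore,
$$\frac{3\epsilon}{8(\epsilon+r)}\le\psi(r)\le\frac{\epsilon}{2(\epsilon+r)}\qquad\forall r\in[0,R].\tag{4.1}$$
For $k\in F\subseteq[m]$, we define
$$P_k(F)=\big\{x\in X^k:\ g_{il}(x)+\psi(r_j(x))\max\{B_{ij}-B_{il},0\}\le0\quad\forall i\in[p],\ l\in F,\ j\in[m]\big\}.$$
This is a polytope with a description of polynomial size.

**Lemma 4.1.** *Let $k\in F\subseteq[m]$ and $x\in X^k$.*

1. *If $x\in X_\epsilon$ and $r_l(x)<\epsilon/2$ for all $l\in F$, then $x\in P_k(F)$.*
2. *If $x\in P_k(F)$ and $r_j(x)\ge\epsilon/(2m)$ for all $j\notin F$, then $x\in X_{\epsilon/(8m)}$.*

*Proof.* 1. Fix $i$, $l\in F$, and $j$, and let $\theta=\psi(r_j(x))$. By (4.1), we have $0<\theta\le1/2$ and $\theta r_j(x)<\epsilon/2$. Both $e_l$ and $(1-\theta)e_l+\theta e_j$ thus belong to $\mathcal Y_\epsilon(x)$. This gives $g_{il}(x)\le0$ and $g_{il}(x)+\theta(B_{ij}-B_{il})\le0$, as required.

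2\. Let $\delta=\epsilon/(8m)$. Fix $i$, choose $l\in F$ with the largest $B_{il}$, and set $\sigma=-g_{il}(x)$. The inequality of $P_k(F)$ with $j=l$ shows that $\sigma\ge0$. For $j\notin F$, (4.1) and $\epsilon\le2m\,r_j(x)$ imply
$$B_{ij}-B_{il}\le\frac{\sigma}{\psi(r_j(x))}\le\frac{8(2m+1)}{3\epsilon}\,\sigma r_j(x)\le\frac{\sigma r_j(x)}\delta.$$
For $j\in F$, the bound $B_{ij}-B_{il}\le\sigma r_j(x)/\delta$ holds by the choice of $l$. Hence
$$g_{ij}(x)=-\sigma+B_{ij}-B_{il}\le\frac\sigma\delta\,(r_j(x)-\delta)\qquad\forall j\in[m],$$
and Lemma 2.1 applies with tolerance $\delta$ and $\lambda_i=\sigma/\delta$. □

There are exponentially many sets $F$. The following algorithm visits only one chain of them for each $k$.

**Algorithm 1.** For each $k\in[m]$, carry out steps 1–3.

1. *Initialization.* Set $F=\{k\}$.
2. *Main loop.* While $F\ne[m]$, do the following.
   - For every $j\notin F$, compute $\tau_j=\min\{f(x):x\in P_k(F),\ r_j(x)\ge\epsilon/2\}$ and a minimizer $x^j$. Set $\tau_j=\infty$ if this linear program is infeasible.
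   - If all $\tau_j$ are finite, record the average of the points $x^j$.
   - Add an index with the largest $\tau_j$ to $F$.
3. *Last candidate.* If $P_k([m])\neq\emptyset$, record a minimizer of $f$ over this polytope.

Return a recorded point with the least objective value. If no point was recorded, report that $X_\epsilon=\emptyset$.

**Theorem 4.2 (upper bound).** *Assume (B1) and (B2), and let $\epsilon>0$ be rational. Algorithm 1 runs in polynomial time. It either reports correctly that $X_\epsilon=\emptyset$, or it returns $x\in X_{\epsilon/(8m)}$ with $f(x)\le\operatorname{val}(\epsilon)$.*

*Proof.* The algorithm solves $O(m^3)$ linear programs of polynomial size. Since regrets are affine and nonnegative on $X^k$, every recorded point satisfies the assumptions of part 2 of Lemma 4.1. It therefore lies in $X_{\epsilon/(8m)}$.

If $X_\epsilon=\emptyset$, nothing else needs to be shown. Otherwise, let $x^*$ solve $\mathcal{IPB}(\epsilon)$, and consider the run for an index $k$ with $x^*\in X^k$.

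Suppose that this run adds an index $j$ with $r_j(x^*)\ge\epsilon/2$, and consider the first iteration in which this happens. At its start, all $l\in F$ satisfy $r_l(x^*)<\epsilon/2$, so $x^*\in P_k(F)$ by part 1 of Lemma 4.1. Thus $\tau_j\le f(x^*)$. Since $\tau_j$ is the largest value computed in this iteration, a point is recorded, and its objective value is at most $f(x^*)$.

If no such index is added, then $x^*\in P_k([m])$ by the same lemma, and step 3 records a point that is at least as good as $x^*$. □

### 4.2. Lower bound

When $X_\epsilon\neq\emptyset$, the objective value returned by Algorithm 1 lies in $[\operatorname{val}(\epsilon/(8m)),\operatorname{val}(\epsilon)]$. We show that this guarantee is optimal up to a polylogarithmic factor. We use ETH [10] only through its consequence that 3-SAT with $\nu$ variables cannot be decided in time $2^{O(\nu^{2/3})}$.

**Theorem 4.3 (lower bound).** *There is an absolute constant $C$ such that the following holds under ETH. Fix a rational $\epsilon\in(0,1/2]$ and a function $\rho(m)\ge1$ with $\rho(m)=O(m/(\log m)^C)$. For instances satisfying (B1), (B2), and $X_\epsilon\ne\emptyset$, neither of the following can be computed in polynomial time:*

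1. *a number in $[\operatorname{val}(\epsilon/\rho(m)),\ \operatorname{val}(\epsilon)]$;*
2. *a number in $[\Lambda/\rho(m),\ \Lambda]$, where $\Lambda=\operatorname{val}(\epsilon)-\operatorname{val}(0)$.*

The proof uses two lemmas. A *monotone formula* $\Phi$ is built from Boolean variables $z_1,\dots,z_M$ with AND and OR gates, where an empty OR is false. A set $J\subseteq[M]$ *satisfies* $\Phi$ if its indicator vector does. We denote the least size of a satisfying set by $\mu(\Phi)$.

**Lemma 4.4.** *Given a satisfiable monotone formula $\Phi$ in $M$ variables, one can construct in polynomial time an instance with $m=M+1$ and $\operatorname{val}(0)=0$ such that*
$$\epsilon\,\mu(\Phi)\le\operatorname{val}(\epsilon)\le2\epsilon\,\mu(\Phi)\qquad\forall\epsilon\in(0,1/2].$$

*Proof.* The leader chooses $s\in[0,1]^M$, a number $u_j\in[0,1/2]$ for each variable $z_j$, and a number $u_\gamma\in[0,1/2]$ for each gate $\gamma$. The polytope $X$ imposes three further conditions:

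- the number of an AND gate is at most that of each of its inputs;
- the number of an OR gate is at most the sum of those of its inputs;
- the number of the output equals $1/2$.

The leader minimizes $\sum_js_j$. The follower has a null action of cost $0$ and actions $j\in[M]$ of cost $s_j$. The bilevel constraints are $y_j+u_j\le1$ for $j\in[M]$.

Let $(s,u)\in X_\epsilon$ and $J=\{j:u_j>0\}$. By induction over the formula, every gate with a positive number is true under $J$. Hence $J$ satisfies $\Phi$. For $j\in J$, the response $e_j$ violates the $j$th constraint, so $s_j\ge\epsilon$. This proves the lower estimate.

Conversely, let $J$ satisfy $\Phi$. Assign the number $1/2$ to all true variables and gates and $0$ to the others. Set $s_j=2\epsilon$ for $j\in J$ and $s_j=0$ otherwise. Every ε-optimal response satisfies $y_j<1/2$ for $j\in J$, and the constraints with $j\notin J$ hold on all of $Y$. This proves the upper estimate. Letting $\epsilon\to0$ gives $\operatorname{val}(0)=0$. □

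The second lemma creates a gap that is almost as large as the number of variables. It combines Umans's use of dispersers for minimum-weight problems [19] with the hashing argument of Marx [13].

**Lemma 4.5.** *There is a constant $C_0$ with the following property. Given a 3-CNF formula $\varphi$ in $d^3$ variables, $d\ge2$, one can construct in time $2^{O(d^2)}$ a satisfiable monotone formula $\Phi$ in $M=2^d$ variables such that $\mu(\Phi)\le d^{C_0}$ if $\varphi$ is satisfiable, and $\mu(\Phi)>M/2$ otherwise.*

*Proof.* We use the following case of the extractor theorem of Guruswami, Umans, and Vadhan [9]. There is a map $E:\{0,1\}^{d^2}\times[D]\to[M]$ with $D=d^{O(1)}$, computable in time polynomial in $d$, with this property: if $\sigma$ is uniform on a set of at least $2^{2d}$ strings and $\iota$ is independent and uniform on $[D]$, then $E(\sigma,\iota)$ has total variation distance at most $1/4$ from the uniform distribution.

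Set $\Gamma(\sigma)=\{E(\sigma,\iota):\iota\in[D]\}$ and $\mathcal L(J)=\{\sigma:\Gamma(\sigma)\subseteq J\}$. A distribution supported on at most $M/2$ points has distance at least $1/2$ from the uniform one. Consequently,
$$|J|\le M/2\quad\Longrightarrow\quad|\mathcal L(J)|<2^{2d}.\tag{4.2}$$

Choose a prime $q$ with $d^22^{4d}<q\le2d^22^{4d}$. For $\sigma\in\{0,1\}^{d^2}$ and $a\in\mathbb F_q$, let $\sigma(a)$ be the value at $a$ of the polynomial with coefficient vector $\sigma$. Two distinct strings have the same value at fewer than $d^2$ points. Hence, for any set of fewer than $2^{2d}$ strings, there is $a\in\mathbb F_q$ such that $\sigma\mapsto\sigma(a)$ is injective on this set.

Split the variables of $\varphi$ into $d$ blocks of size $d^2$, and let $b(\ell)$ denote the block of a literal $\ell$. For $a\in\mathbb F_q$ and $\eta\in\mathbb F_q^d$, let $\Sigma(a,\eta,\ell)$ be the set of strings $\sigma$ that satisfy $\sigma(a)=\eta_{b(\ell)}$ and that make $\ell$ true when assigned to block $b(\ell)$. Define
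$$
\Phi_0=\bigwedge_{a\in\mathbb F_q}\ \bigvee_{\eta\in\mathbb F_q^d}\ \bigwedge_{\text{clauses }\kappa}\ \bigvee_{\ell\in\kappa}\ \bigvee_{\sigma\in\Sigma(a,\eta,\ell)}\ \bigwedge_{j\in\Gamma(\sigma)}z_j,
\qquad
\Phi=\Phi_0\vee\bigwedge_{j\in[M]}z_j.
$$
The set $[M]$ satisfies $\Phi$. Since $q^{d+1}=2^{O(d^2)}$ and $\varphi$ has $O(d^9)$ distinct clauses, $\Phi$ can be written down in time $2^{O(d^2)}$.

Suppose that the block assignments $\sigma^1,\dots,\sigma^d$ satisfy $\varphi$. Then $J=\bigcup_b\Gamma(\sigma^b)$ satisfies $\Phi_0$: for each $a$, choose $\eta_b=\sigma^b(a)$, and in each clause choose a true literal $\ell$ and the string $\sigma^{b(\ell)}$. Thus $\mu(\Phi)\le dD\le d^{C_0}$ for a suitable constant $C_0$.

Conversely, suppose that a set $J$ with $|J|\le M/2$ satisfies $\Phi$. It then satisfies $\Phi_0$. By (4.2), there is $a$ such that evaluation at $a$ is injective on $\mathcal L(J)$. Choose an $\eta$ whose subformula is true for this $a$. For each block $b$, let $\sigma^b$ be the unique string in $\mathcal L(J)$ with value $\eta_b$ at $a$, or an arbitrary string if there is none.

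Every clause contains a literal $\ell$ for which $\Sigma(a,\eta,\ell)\cap\mathcal L(J)$ is nonempty. By injectivity, the only possible element of this intersection is $\sigma^{b(\ell)}$, which therefore makes $\ell$ true. Hence $\sigma^1,\dots,\sigma^d$ satisfy $\varphi$. □

*Proof of Theorem* 4.3. Let $C=C_0+1$. Given a 3-CNF formula in $\nu$ variables, pad it to $d^3$ variables with $d=\lceil\nu^{1/3}\rceil$, and apply Lemmas 4.5 and 4.4. In time $2^{O(d^2)}$, this yields an instance with $m=2^d+1$, $X_\epsilon\neq\emptyset$, and $\operatorname{val}(0)=0$.

By Lemma 4.4, a number of either kind lies in $[\epsilon\mu(\Phi)/\rho(m),\ 2\epsilon\mu(\Phi)]$. It is at most $2\epsilon d^{C_0}$ if the formula is satisfiable. Otherwise, it is at least
$$\epsilon\,2^{d-1}/\rho(m)=\Omega(\epsilon\,d^{C_0+1}).$$
These ranges are disjoint for large $d$. A polynomial-time algorithm would thus decide 3-SAT in time $2^{O(d^2)}=2^{O(\nu^{2/3})}$, which contradicts ETH. □

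*Remark* 4.6. The instances in this proof have size $m^{O(\log m)}$, so Theorem 4.3 concerns guarantees that are expressed in terms of $m$. A weaker bound holds if we only assume $\mathrm P\ne\mathrm{NP}$. For every $\beta\in(0,1)$, it is NP-hard to approximate $\mu(\Phi)$ within a factor $2^{(\log N)^{\beta}}$, where $N$ is the size of $\Phi$ [7]. By Lemma 4.4, both tasks in Theorem 4.3 are therefore NP-hard for $\rho(m)=2^{(\log m)^\beta}$ and every $\beta\in(0,1)$.

## 5. Conclusions

For affine upper-level data and a bilinear follower on a simplex, the ε-approximation of [22] restores the existence of optimal solutions, but it turns a polynomially solvable problem into an $\exists\mathbb R$-complete one. Unless $\mathrm P=\exists\mathbb R$, no refinement of the solution scheme of [22] can solve the approximation in polynomial time on this class. If the tolerance may shrink, a factor $8m$ restores tractability, and under ETH this is optimal up to a polylogarithmic factor.

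Two questions remain open. One is the exact logarithmic factor in this threshold. The other is whether a lower bound of the form $m^{\Omega(1)}$ follows from $\mathrm P\ne\mathrm{NP}$ alone.
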